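\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cd}{Condition}
\newtheorem{remark}{Remark}
\newtheorem*{hpc}{Conjecture HPC}
\def\T{{\scriptscriptstyle\top}}
\def\F{{\rm F}}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\tr{{\rm tr}}\def\vc{{\rm vec}}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bD{{\mathbf D}}\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}\def\bG{{\mathbf G}}\def\bH{{\mathbf H}}\def\bI{{\mathbf I}}
\def\bJ{{\mathbf J}}\def\bK{{\mathbf K}}\def\bL{{\mathbf L}}\def\bM{{\mathbf M}}
\def\bO{{\mathbf O}}\def\bP{{\mathbf P}}\def\bQ{{\mathbf Q}}\def\bR{{\mathbf R}}
\def\bS{{\mathbf S}}\def\bT{{\mathbf T}}\def\bU{{\mathbf U}}\def\bV{{\mathbf V}}
\def\bW{{\mathbf W}}\def\bY{{\mathbf Y}}\def\bZ{{\mathbf Z}}
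\def\ba{{\mathbf a}}\def\bb{{\mathbf b}}\def\be{{\mathbf e}}\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}\def\bw{{\mathbf w}}\def\bx{{\mathbf x}}\def\bz{{\mathbf z}}
\def\bzero{{\mathbf 0}}
\def\beps{\boldsymbol{\varepsilon}}\def\bSigma{\boldsymbol{\Sigma}}
\def\bPi{\boldsymbol{\Pi}}\def\bTheta{\boldsymbol{\Theta}}\def\bXi{\boldsymbol{\Xi}}
\def\bOmega{\boldsymbol{\Omega}}\def\bDelta{\boldsymbol{\Delta}}
\def\bbeta{\boldsymbol{\beta}}\def\btheta{\boldsymbol{\theta}}
\def\bgamma{\boldsymbol{\gamma}}

\begin{document}
\title{\bf\Large Estimation without Identification for\\ Matrix Time Series CP-factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study CP-factor models for $n$ observations of a $p\times q$ matrix time series when the number $d$ of factors may grow and the loading matrices need not be identifiable. The noise is Gaussian and serially independent, with an unknown covariance matrix of bounded norm. If the factors are not nearly collinear, one semidefinite program estimates the common component with total squared error of order $d(n+p+q+\sqrt{pqn})$, up to a logarithm. This holds for every pair of loading matrices and for all factor strengths. For $d\le\min(n,pq)$ the minimax rate is $d(n+p+q)$, and under the hypergraphic planted clique conjecture no polynomial-time estimator improves on our rate by a power of $pqn$.

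We then consider the loading space when $d\le p\le q$, the Khatri--Rao product of the loading matrices is well conditioned, and the factors are serially correlated with a common strength $\lambda$ such that $n\lambda$ exceeds a large multiple of $n+pq$. The minimax rate is $dq/(n\lambda)$. Under the same conjecture, the best polynomial-time rate is $(dq+d^2\sqrt q)/(n\lambda)$ up to a factor $q^{o(1)}$, for every polynomially bounded $n\lambda$. Hence this computational gap survives at very high signal-to-noise ratios. At such ratios it disappears under the quantitative identification condition of Chang, Du, Huang and Yao.
\end{abstract}

\section{Introduction}

A large matrix time series is usually modelled through a much smaller latent process. In the canonical polyadic (CP) approach of \cite{chang2023} and \cite{han2024}, the $p\times q$ observations satisfy
\begin{equation}\label{eq:model}
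\bY_t=\bA\,{\rm diag}(\bx_t)\bB^\T+\beps_t\,,\qquad t=1,\ldots,n\,,
\end{equation}
where $\bx_t\in\R^d$ collects the factors, $\bA=(\ba_1,\ldots,\ba_d)$ and $\bB=(\bb_1,\ldots,\bb_d)$ are the loading matrices, and $\beps_t$ is white noise. The attraction of \eqref{eq:model} is parsimony. Its loading space, the span of $\ba_1\bb_1^\T,\ldots,\ba_d\bb_d^\T$, has about $d(p+q)$ parameters. A $d$-dimensional loading space in a Tucker model with a $d\times d$ core has about $d^3$ more.

The existing theory reaches this parsimony through identification of $(\bA,\bB)$. \cite{han2024} work with nearly orthogonal loading vectors, and \cite{chang2023,chang2026} with linearly independent ones. \cite{chang2024} admit rank-deficient $\bA$ and $\bB$, provided that a matrix $\bOmega$ built from $2\times2$ minors, following \cite{delathauwer2006}, has rank $d(d-1)/2$. \cite{ye2026} show that this condition does not exhaust the identifiable models, and treat all of them by a non-concave quasi-likelihood. Apart from \cite{han2024}, these papers keep $d$ fixed.

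Our starting point is Section 5 of \cite{chang2024}. It observes that forecasting needs only the loading space, which is well defined even if $(\bA,\bB)$ is not. The procedure given there avoids identification by treating this space as an arbitrary subspace of a Tucker core. That costs little for fixed $d$. For growing $d$ it gives up the parsimony which motivated the model. We therefore ask how much of the benefit of the CP structure is available without identification.

We answer this question for Gaussian noise and for two targets: the common component $\{\bA\,{\rm diag}(\bx_t)\bB^\T\}_{t=1}^n$, and the projection $\bPi$ onto the loading space. The rates for squared Frobenius loss are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Target & Minimax & Polynomial time\\ \hline
Common component, $d\le\min(n,pq)$ & $d(n+p+q)$ & $d(n+p+q+\sqrt{pqn})$\\
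Loading space, $d\le p\le q$ & $dq/(n\lambda)$ & $(dq+d^2\sqrt q)/(n\lambda)$\\ \hline
\end{tabular}
\end{center}
The first row assumes that the factors are not nearly collinear, and assumes nothing about $\bA$ and $\bB$. The second assumes a well-conditioned Khatri--Rao product $\bB\odot\bA$ and serially correlated factors of strength $\lambda$, with $n\lambda$ at least a large multiple of $n+pq$. The last column is attained up to a logarithm. It is optimal up to subpolynomial factors under the hypergraphic planted clique conjecture, with $n\lambda$ polynomially bounded in the second row. When $p,q,n,d$ are all of the same order, a Tucker compression does not reduce the order $d^3$ of the noise at all, whereas our estimator of the common component has error $d^{5/2}\log d$.

The closest algorithmic results use sum-of-squares relaxations. \cite{hopkins2015} treat one rank-one component. \cite{barak2016} allow non-orthogonal components in tensor completion, with an error that grows with the size of the signal. \cite{potechin2017} and \cite{foster2019} obtain exact recovery and fast rates for tensors with orthogonal components. Theorem \ref{thm:upper} gives an error that does not depend on the size of the signal, although two of the three factor matrices are arbitrary. Its main ingredient is Proposition \ref{pro:cert}, which shows that the noise bound of \cite{hopkins2015} survives when any $d$-dimensional subspace is projected out. This replaces the local identifiability on which fast rates usually rest.

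The second row also differs from the familiar picture for low-rank tensors. In \cite{zhang2018}, for example, computation raises the signal-to-noise ratio required for consistency, and above that threshold an efficient estimator is minimax optimal. Here consistency is easy. The gap lies in the rate, opens when $d$ exceeds $\sqrt q$ by a power of $q$, and remains when $n\lambda$ is any fixed power of $q$.

Section \ref{sec:pre} states the basic conditions. Section \ref{sec:relax} studies a relaxation of the rank-one constraint, and Section \ref{sec:est} uses it to construct the estimators. Their properties and the lower bounds are in Section \ref{sec:theory}. All proofs are in the supplementary material that follows the references.

\textit{Notation.} Let $[m]=\{1,\ldots,m\}$. We write $|\cdot|_2$, $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the Euclidean, spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The symbols $\otimes$, $\odot$ and $\circ$ denote the Kronecker (or outer), columnwise Kronecker and entrywise products. The space of symmetric $m\times m$ matrices is $\mathbb S^m$, and $\preceq$ is its semidefinite order. The CP rank of an array is the least number of outer products of vectors that sum to it. Constants $C,c>0$ are universal, $C_\kappa$ depends only on $\kappa$, and their values may change between appearances.

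\section{Preliminary}\label{sec:pre}

Put $N=pq$ and $\bz_t=\vc(\beps_t)$. Stacking the vectorized observations as columns turns \eqref{eq:model} into
\begin{equation}\label{eq:stack}
\bY=\bT+\bZ\in\R^{N\times n}\,,\qquad \bT=\bH\bF\,,\qquad \bH=\bB\odot\bA\,,\qquad \bF=(\bx_1,\ldots,\bx_n)\,.
\end{equation}
We also regard $\bT$ as a $p\times q\times n$ array. The orthogonal projection onto the column space of $\bH$ is $\bPi$, and $\bPi_\perp=\bI_N-\bPi$. The factors are treated as nonrandom. Random factors that are independent of the noise are covered by conditioning, and no stationarity is needed. The integer $d$ and a number $\kappa\ge2$ are known.

\begin{cd}\label{cd:noise}
The vectors $\bz_1,\ldots,\bz_n$ are independent $\mathcal N(\bzero,\bSigma)$, where $\bSigma$ is unknown and $\|\bSigma\|_2\le1$.
\end{cd}

\begin{cd}\label{cd:factor}
${\rm rank}(\bF)=d$ and $\sigma_1^2(\bF)\le\kappa\,\sigma_d^2(\bF)$.
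\end{cd}

The loading vectors are not normalized at this stage, so the scale of each factor can be moved into $\ba_\ell$. Condition \ref{cd:factor} therefore covers all factors whose uncentred sample correlation matrix has condition number at most $\kappa$, however unequal their strengths. The loading vectors may be repeated, nearly parallel or zero, and $d$ may exceed both $p$ and $q$.

Our computational lower bounds rest on the hypergraphic planted clique conjecture; see \cite{zhang2018}, \cite{brennan2020} and \cite{luo2022}. We need only the following weak form.

\begin{hpc}
Fix $k\ge3$ and $\delta\in(0,1/2)$. Under the null hypothesis, each $k$-subset of $[M]$ is a hyperedge independently with probability $1/2$. Under the alternative, all $k$-subsets of a uniformly random set of $\lfloor M^{1/2-\delta}\rfloor$ vertices are added. For every randomized polynomial-time test, the sum of the two error probabilities has a positive lower limit as $M\to\infty$.
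\end{hpc}

As is customary in this literature, algorithms may use real arithmetic and draw Gaussian variables; \cite{ma2015} discuss discretization. An estimator runs in polynomial time if its cost is polynomial in the dimensions and in $\log(2+\|\bY\|_\F)$. It may be randomized.

\section{A relaxation of the rank-one constraint}\label{sec:relax}

Index the coordinates of $\R^N$ by $(i,j)\in[p]\times[q]$. The partial transpose of $\bM\in\mathbb S^N$ is given by
\[
[\bM^\Gamma]_{(i,j),(k,l)}=[\bM]_{(i,l),(k,j)}\,.
\]
The map $\bM\mapsto\bM^\Gamma$ is an involution of $\mathbb S^N$ that preserves the Frobenius norm. For $\bw=\vc(\bD)$, the entries of $\bw\bw^\T-(\bw\bw^\T)^\Gamma$ are the $2\times2$ minors of $\bD$. Hence the convex cone
\[
\mathcal C=\{\bM\in\mathbb S^N:\bM\succeq\bzero,\ \bM^\Gamma=\bM\}
\]
contains $\bw\bw^\T$ whenever ${\rm rank}(\bD)\le1$.

The same minors underlie the method of \cite{chang2024}. Suppose that ${\rm rank}(\bH)=d\ge2$, and let the columns of $\bW$ be an orthonormal basis of the loading space. Up to a rescaling of coordinates by universal constants, their $\bOmega$ is the matrix of the map
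\begin{equation}\label{eq:omega}
\bL\in\mathbb S^d\ \longmapsto\ \bW\bL\bW^\T-(\bW\bL\bW^\T)^\Gamma\,.
\end{equation}
Let $\omega$ be the $\{d(d-1)/2\}$-th largest singular value of \eqref{eq:omega}. Their identification condition is $\omega>0$, and their Condition 6 bounds $\omega$ away from zero. The next result uses the minors without any such requirement.

\begin{proposition}\label{pro:cert}
Let Condition \ref{cd:noise} hold, and let $\bPi$ be any nonrandom orthogonal projection of rank at most $n$. There is a random variable $\xi\ge0$ with
$\E(\xi)\le n+C(p+q+\sqrt{pqn})\log(2pq)$ such that
\[
\langle\bZ\bZ^\T,\bPi_\perp\bM\bPi_\perp\rangle\le\xi\,\tr(\bPi_\perp\bM\bPi_\perp)\qquad\mbox{for all }\bM\in\mathcal C\,.
\]
\end{proposition}

For $\bPi=\bzero$ this is essentially the bound of \cite{hopkins2015}. In general $\bPi_\perp\bM\bPi_\perp$ does not belong to $\mathcal C$, and its trace may be arbitrarily small compared with that of $\bM$. This happens whenever a rank-one matrix lies close to the loading space, and in a poorly identified model there are many such matrices. The proof constructs a modified partial transpose which fixes every $\bPi_\perp\bM\bPi_\perp$ and differs from $\Gamma$ only on a subspace of dimension at most $2nN$.

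Without relaxation, the term $\sqrt{pqn}$ is absent. Let $\chi_r$ be the supremum of $\langle\bZ,\bD\rangle$ over the $p\times q\times n$ arrays $\bD$ with $\|\bD\|_\F=1$ and CP rank at most $r$.

\begin{proposition}\label{pro:width}
Under Condition \ref{cd:noise}, $\E(\chi_r^2)\le Cr(n+p+q)$.
\end{proposition}

Covering numbers for such arrays were studied by \cite{zhangkileel2023}. We include a short proof, based on \cite{warren1968} and an argument of \cite{dudley1978}, that loses no logarithm.

\section{Estimation}\label{sec:est}

\subsection{Estimating the common component}\label{sec:sdp}

Under Condition \ref{cd:factor} there are $d$ linear combinations of the time points, each of which turns $\bT$ into a matrix of rank at most one. We look for such combinations and for the row space of $\bF$ simultaneously. Relaxing both searches gives a semidefinite program in $\bM\in\mathbb S^N$, $\bR\in\R^{N\times n}$ and $\bS,\bV\in\mathbb S^n$:
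\begin{equation}\label{eq:sdp}
\begin{aligned}
\mbox{minimize}\quad&\tr(\bM)-2\langle\bY,\bR\rangle+\langle\bY^\T\bY,\bS-\bV\rangle\\
\mbox{subject to}\quad&\begin{pmatrix}\bM&\bR\\ \bR^\T&\bS\end{pmatrix}\succeq\bzero\,,\qquad\bM^\Gamma=\bM\,,\\
&\bzero\preceq\bV\preceq\bI_n\,,\qquad\bV\preceq\kappa\bS\,,\qquad\tr(\bS)=\tr(\bV)=d\,.
\end{aligned}
\end{equation}
Here $\bS$ stands for the second moments of the combinations, $\bM$ for those of the rank-one matrices, and $\bR$ for their cross moments. The variable $\bV$ is the usual convex surrogate for a projection \citep{vu2013}. Take any feasible point whose value is within $1$ of the minimum, and put
\begin{equation}\label{eq:That}
\hat\bT=\bR\bS^+\bV\,,
\end{equation}
where $\bS^+$ is the Moore--Penrose inverse. No decomposition into rank-one terms is computed.

Program \eqref{eq:sdp} has bounded sublevel sets. The point $\bM=\bI_N$, $\bR=\bzero$, $\bS=\bV=(d/n)\bI_n$ is strictly feasible, after eliminating $\bV=\bI_n$ if $d=n$. Standard interior-point methods therefore compute $\hat\bT$ in polynomial time.

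\subsection{Estimating the loading space}\label{sec:space}

Let $d\le p\le q$ and $n=6m$. Cut the sample into three consecutive blocks of length $2m$. For $j\in[3]$, let $\bY_j^-$ and $\bY_j^+$ consist of the columns of $\bY$ at the odd and at the even times of block $j$. Define $\bF_j^\pm$ and $\bZ_j^\pm$ in the same way. As in \cite{lam2012} and \cite{chang2024}, lagged observations serve to remove the effect of $\bSigma$.

\begin{enumerate}[{\it Step 1.}]
\item Let $\bXi_j\in\R^{m\times d}$ contain the $d$ leading right singular vectors of $\bY_j^-$. Put $\bG_j=\bY_j^+\bXi_j$ and regard it as a $p\times q\times d$ array.
\item Let $\hat\bQ$ contain the $d$ leading left singular vectors of the $q\times pd$ unfolding of $\bG_1$.
\item Apply \eqref{eq:sdp}--\eqref{eq:That}, with $4\kappa^4$ in place of $\kappa$, to the $p\times d\times d$ array $(\hat\bQ^\T\otimes\bI_p)\bG_2$. Let $\hat\bP$ contain the $d$ leading left singular vectors of the $p\times d^2$ unfolding of the output $\hat\bT_2$.
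\item Apply the same program to the $d\times q\times d$ array $(\bI_q\otimes\hat\bP^\T)\bG_3$, with output $\hat\bT_3$. Let $\hat\bPi$ project onto a $d$-dimensional space containing the columns of $(\bI_q\otimes\hat\bP)\hat\bT_3$.
\end{enumerate}

\section{Theoretical properties}\label{sec:theory}

\subsection{The common component}

\begin{theorem}\label{thm:upper}
Let Conditions \ref{cd:noise} and \ref{cd:factor} hold. For all $\bA\in\R^{p\times d}$ and $\bB\in\R^{q\times d}$, the estimator \eqref{eq:That} satisfies
\[
\E\|\hat\bT-\bT\|_\F^2\le C\kappa d\,\big\{n+(p+q+\sqrt{pqn})\log(2pq)\big\}\,.
\]
\end{theorem}

For an estimator $\tilde\bT$, let $\mathcal R_1(\tilde\bT)$ be the supremum of $\E\|\tilde\bT-\bT\|_\F^2$ over all models satisfying Conditions \ref{cd:noise} and \ref{cd:factor}. Theorem \ref{thm:lower} shows that, for fixed $\kappa$, each term of the above bound is needed.

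\begin{theorem}\label{thm:lower}
Fix $\kappa\ge2$, and let $d\le\min(n,pq)$.
\begin{enumerate}[(i)]
\item $cd(n+p+q)\le\inf_{\tilde\bT}\mathcal R_1(\tilde\bT)\le Cd(n+p+q)$.
\item Assume Conjecture HPC. For every $\epsilon>0$ and every polynomial-time estimator $\tilde\bT$,
\[
\mathcal R_1(\tilde\bT)\ge d\,(pqn)^{1/2-\epsilon}
\]
for all but finitely many such $(p,q,n,d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The same rates hold for tensor time series of any fixed order, provided that $n$ is at least the largest mode dimension. Let $N$ be the number of entries of one observation. Assign the modes one by one to whichever of two groups has the smaller product of dimensions. The two products $p,q$ then have ratio at most $n$, so $p,q\le\sqrt{Nn}$. Theorem \ref{thm:upper} gives the bound $C\kappa d\{n+\sqrt{Nn}\log(2N)\}$. Lemma \ref{lem:spikes} below is proved for every order, so the proof of Theorem \ref{thm:lower}(ii) also gives the conditional lower bound $d(Nn)^{1/2-\epsilon}$ for $d\le\min(n,N)$.
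\end{remark}

\subsection{The loading space}

To estimate $\bPi$, every direction of the loading space must carry some signal.

\begin{cd}\label{cd:KR}
$d\le p\le q$ and $q\ge2$. All $\ba_\ell$ and $\bb_\ell$ are unit vectors, and $\kappa^{-1}\bI_d\preceq\bH^\T\bH\preceq\kappa\bI_d$.
\end{cd}

\begin{cd}\label{cd:dyn}
$n=6m$ with $m\ge d$, and $\lambda$ satisfies $m\lambda\ge2^{10}\kappa^4(n+pq)$. For $j\in[3]$,
\[
\|\bF_j^\pm\|_2^2\le\kappa m\lambda\qquad\mbox{and}\qquad\sigma_d\{\bF_j^+(\bF_j^-)^\T\}\ge m\lambda/\kappa\,.
\]
\end{cd}

Condition \ref{cd:KR} is a version of Condition 3(i) of \cite{chang2024} for growing $d$. It does not imply identification: it holds for every $\bB$ with unit columns once $\bA^\T\bA=\bI_d$. Condition \ref{cd:dyn} says that the sample variances and lag-one autocovariances of the factors are of order $\lambda$. Pervasive factors have $\lambda$ of order $pq$, far more than is required.

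\begin{theorem}\label{thm:space}
Under Conditions \ref{cd:noise}, \ref{cd:KR} and \ref{cd:dyn}, the polynomial-time estimator of Section \ref{sec:space} satisfies
\[
\E\|\hat\bPi-\bPi\|_\F^2\le C_\kappa\,\frac{(dq+d^2\sqrt q)\log q}{n\lambda}\,.
\]
\end{theorem}

Let $\mathcal R_2(\tilde\bPi)$ be the supremum of $\E\|\tilde\bPi-\bPi\|_\F^2$ over the models satisfying these three conditions with given $(p,q,d,n,\lambda)$.

\begin{theorem}\label{thm:gap}
Fix $\kappa\ge2$, and let $(p,q,d,n,\lambda)$ obey the restrictions in Conditions \ref{cd:KR} and \ref{cd:dyn}.
\begin{enumerate}[(i)]
\item $c\,dq/(n\lambda)\le\inf_{\tilde\bPi}\mathcal R_2(\tilde\bPi)\le C_\kappa\,dq/(n\lambda)$.
\item Assume Conjecture HPC. For all fixed $\epsilon,\alpha>0$ and every polynomial-time estimator $\tilde\bPi$,
\[
\mathcal R_2(\tilde\bPi)\ge\frac{d^2q^{1/2-\epsilon}}{n\lambda}
\]
for all but finitely many such tuples with integer $\lambda$ and $n\lambda\le q^\alpha$.
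\end{enumerate}
Both lower bounds remain valid if the models are restricted by $\bSigma=\bI_N$, $\bA^\T\bA=\bI_d$ and ${\rm rank}(\bB)=d$.
\end{theorem}

Models with ${\rm rank}(\bA)={\rm rank}(\bB)=d$ have $\omega>0$, by Proposition 6 of \cite{chang2024}. So identification alone does not remove the gap. A quantitative version of it does, once the signal is strong enough.

\begin{proposition}\label{pro:ident}
Fix $\kappa\ge2$ and $\alpha_0>0$. There are a constant $\alpha_1$ and a polynomial-time estimator $\check\bPi$ with the following property. If Conditions \ref{cd:noise}, \ref{cd:KR} and \ref{cd:dyn} hold, $d\ge2$, $\omega\ge q^{-\alpha_0}$ and $n\lambda\ge q^{\alpha_1}$, then $\|\check\bPi-\bPi\|_\F^2\le C_\kappa dq/(n\lambda)$ with probability at least $0.9$.
\end{proposition}

\begin{remark}
The unified forecast of \cite{chang2024} lies in an estimated loading space. Any forecast in the range of $\hat\bPi$ misses the part $(\bI_N-\hat\bPi)\bH\bx$ of a signal $\bH\bx$. If $\bx$ is independent of $\hat\bPi$ and $\E(\bx\bx^\T)=\lambda\bI_d$, the mean square of this part is of order $\lambda\E\|\hat\bPi-\bPi\|_\F^2$. Take $p$, $q$ and $d$ of the same order. The unstructured space fitted by that procedure has up to order $d^3$ free parameters. Theorems \ref{thm:space} and \ref{thm:gap} replace the exponent $3$ by $2$ with unlimited computation, and by $5/2$ in polynomial time.
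\end{remark}

\begin{remark}
The lower bounds concern worst cases, and the hard models in Theorem \ref{thm:gap}(ii) approach a non-identifiable model as $n\lambda$ grows. We do not claim that the dependence on $\kappa$ is optimal, and we have not determined the polynomial-time rate for the loading space when $d>p$. Program \eqref{eq:sdp} has a matrix variable of order $pq+n$. It establishes what polynomial time can achieve, but we have not studied its numerical performance.
\end{remark}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

We repeatedly use the following standard facts, which are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:gauss}
(i) Let $\bE$ be a centred Gaussian $a\times b$ matrix with ${\rm Cov}\{\vc(\bE)\}\preceq\bI_{ab}$. Then $\P(\|\bE\|_2>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$ for $u>0$, and hence $\E\|\bE\|_2^2\le C(a+b)$.
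(ii) Under Condition \ref{cd:noise}, $\zeta=\|\bZ^\T\bZ-\tr(\bSigma)\bI_n\|_2$ satisfies $\E(\zeta)\le C(\sqrt{Nn}+n)$.
\end{lemma}

\section{Proofs of Propositions \ref{pro:cert} and \ref{pro:width}}

\subsection{Proof of Proposition \ref{pro:cert}}

\underline{\it Step 1: a modified partial transpose.} Let
\[
\mathcal K=\{\bL\in\mathbb S^N:\bPi_\perp\bL\bPi_\perp=\bzero\}\,,\qquad\mathcal L=\mathcal K+\mathcal K^\Gamma\,.
\]
Then $\dim\mathcal K\le N\,{\rm rank}(\bPi)$, so $\dim\mathcal L\le2nN$. Let $\mathcal P$ be the orthogonal projection of $\mathbb S^N$ onto $\mathcal L$. Since $\mathcal L$ is invariant under the orthogonal involution $\Gamma$, the maps $\mathcal P$ and $\Gamma$ commute. Define
\[
\mathcal U(\bL)=\mathcal P\bL+(\bL-\mathcal P\bL)^\Gamma\,.
\]
This map is the identity on $\mathcal L$ and equals $\Gamma$ on $\mathcal L^\perp$. It is therefore an isometry of $\mathbb S^N$.

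Take $\bM\in\mathcal C$ and put $\bar\bM=\bPi_\perp\bM\bPi_\perp$. We have $\bar\bM-\bM\in\mathcal K$ and $\bM^\Gamma=\bM$, so
\[
\bar\bM^\Gamma-\bar\bM=(\bar\bM-\bM)^\Gamma-(\bar\bM-\bM)\in\mathcal L\,.
\]
Consequently $\mathcal U(\bar\bM)-\bar\bM=({\rm id}-\mathcal P)(\bar\bM^\Gamma-\bar\bM)=\bzero$. Write $\bE_t=\mathcal U(\bz_t\bz_t^\T-\bSigma)$. As $\bar\bM\succeq\bzero$,
\[
\langle\bZ\bZ^\T,\bar\bM\rangle=n\langle\bSigma,\bar\bM\rangle+\Big\langle\sum_{t=1}^n\bE_t,\bar\bM\Big\rangle\le\xi\,\tr(\bar\bM)\,,\qquad\xi:=n+\Big\|\sum_{t=1}^n\bE_t\Big\|_2\,.
\]

\underline{\it Step 2: the size of $\xi$.} The $\bE_t$ are independent, centred and symmetric. For such $N\times N$ matrices, Theorem I of \cite{tropp2016} gives
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_t\bE_t\Big\|_2\le C\Big\{\log(2N)\Big\|\sum_t\E(\bE_t^2)\Big\|_2\Big\}^{1/2}+C\log(2N)\Big(\E\max_t\|\bE_t\|_2^2\Big)^{1/2}.
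\end{equation}
For $\bL\in\mathbb S^N$ we have
\begin{equation}\label{eq:var}
\E\langle\bz_t\bz_t^\T-\bSigma,\bL\rangle^2=2\|\bSigma^{1/2}\bL\bSigma^{1/2}\|_\F^2\le2\|\bL\|_\F^2\,.
\end{equation}
Since $\mathcal U$ is an isometry, also $\E\langle\bE_t,\bL\rangle^2\le2\|\bL\|_\F^2$. For a unit vector $\bv$, take $\bL=(\be_i\bv^\T+\bv\be_i^\T)/2$ and sum over the coordinate vectors $\be_i$. This gives $\E|\bE_t\bv|_2^2\le2N$, and so $\|\sum_t\E(\bE_t^2)\|_2\le2nN$.

The matrix $(\bz_t\bz_t^\T)^\Gamma$ represents the map $\bD\mapsto\beps_t\bD^\T\beps_t$ on $\R^{p\times q}$. Its spectral norm is thus at most $\|\beps_t\|_2^2$, and Jensen's inequality gives $\|\bSigma^\Gamma\|_2\le\E\|\beps_t\|_2^2$. Summing \eqref{eq:var} over an orthonormal basis of $\mathcal L$ gives $\E\|\mathcal P(\bz_t\bz_t^\T-\bSigma)\|_\F^2\le4nN$. Because $\|\mathcal U(\bL)\|_2\le\|\bL^\Gamma\|_2+2\|\mathcal P\bL\|_\F$, Lemma \ref{lem:gauss}(i) yields
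\[
\E\|\bE_t\|_2\le2\E\|\beps_t\|_2^2+4\sqrt{nN}\le C(p+q+\sqrt{nN})\,.
\]
As a function of $\bz_t$, the norm $\|\bE_t\|_2$ is locally Lipschitz with gradient of length at most $2|\bz_t|_2$. The Gaussian Poincar\'e inequality gives ${\rm Var}(\|\bE_t\|_2)\le4N$. Hence
\[
\E\max_t\|\bE_t\|_2^2\le2(\E\|\bE_1\|_2)^2+2n\,{\rm Var}(\|\bE_1\|_2)\le C(p+q+\sqrt{nN})^2\,.
\]
Substitution in \eqref{eq:tropp} finishes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro:width}}

Put $v=r(n+p+q)$. Consider $M\ge2$ unit arrays of CP rank at most $r$ whose mutual distances are at least $\epsilon\in(0,2]$. A standard Gaussian linear functional gives opposite signs to any two of them with probability at least $\epsilon/\pi$. By a union bound, there are $k=\lceil2\pi\epsilon^{-1}\log M\rceil$ linear functionals that assign distinct vectors of nonzero signs to the $M$ arrays.

On arrays of CP rank at most $r$, each functional is a cubic polynomial in $v$ parameters. The theorem of \cite{warren1968} states that $k\ge v$ real polynomials of degree at most $3$ in $v$ variables take at most $(12ek/v)^v$ sign vectors in $\{\pm1\}^k$. Put $u=v^{-1}\log M$. If $k<v$ then $u\le1$, and otherwise $u\le\log(Cu/\epsilon)$. In both cases $\log M\le Cv\log(C/\epsilon)$.

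The increments of $\bD\mapsto\langle\bZ,\bD\rangle$ have standard deviation at most the Frobenius distance. Dudley's entropy integral gives $\E(\chi_r)\le C\sqrt v$, and the Gaussian Poincar\'e inequality gives ${\rm Var}(\chi_r)\le1$. \hfill$\Box$

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:space}}

\subsection{Proof of Theorem \ref{thm:upper}}

Every feasible point can be written as $\bM=\bJ\bJ^\T$, $\bR=\bJ\bK^\T$ and $\bS=\bK\bK^\T$, with $\|\bK\|_\F^2=d$. Its objective value is $\|\bJ-\bY\bK\|_\F^2-\langle\bY^\T\bY,\bV\rangle$. Define
\[
\bD=\bJ-\bT\bK\,,\qquad e_1=\|\bD\|_\F\,,\qquad e_2^2=\tr\{\bT(\bI_n-\bV)\bT^\T\}\,.
\]
Since $(\bI_n-\bV)^2\preceq\bI_n-\bV$, we have $\|\bT(\bI_n-\bV)\|_\F\le e_2$. After expanding $\bY=\bT+\bZ$, the objective value becomes
\begin{equation}\label{eq:expand}
e_1^2+e_2^2-2\langle\bZ^\T\bD,\bK\rangle+2\langle\bZ,\bT(\bI_n-\bV)\rangle+\langle\bZ^\T\bZ,\bS-\bV\rangle-\|\bT\|_\F^2-2\langle\bZ,\bT\rangle\,.
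\end{equation}

We first exhibit a feasible point with $e_1=e_2=0$. Let $\bK_0=c_0\bF^\T(\bF\bF^\T)^{-1}$, where $c_0$ is chosen so that $\|\bK_0\|_\F^2=d$. Let $\bJ_0=\bT\bK_0=c_0\bH$, and let $\bV_0$ project onto the row space of $\bF$. The columns of $\bJ_0$ are vectorized matrices of rank at most one, so $\bJ_0\bJ_0^\T\in\mathcal C$. The matrix $\bS_0=\bK_0\bK_0^\T$ has the same range as $\bV_0$. Its $d$ nonzero eigenvalues have mean $1$ and, by Condition \ref{cd:factor}, ratios at most $\kappa$. Hence $\bV_0\preceq\kappa\bS_0$, and the point is feasible.

Now compare \eqref{eq:expand} at the computed point with its value at this point. The matrix $\bS-\bV-\bS_0+\bV_0$ has trace zero and nuclear norm at most $4d$. Its inner product with $\bZ^\T\bZ$ is therefore at most $4d\zeta$ in absolute value. Using $\bT=\bPi\bT$ and $\|\bPi\bZ\|_\F\le\sqrt d\,\|\bPi\bZ\|_2$, we obtain
\begin{equation}\label{eq:basic}
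e_1^2+e_2^2\le1+2\sqrt d\,\|\bZ^\T\bD\|_\F+2\sqrt d\,\|\bPi\bZ\|_2\,e_2+4d\zeta\,.
\end{equation}
We have $\bPi_\perp\bD=\bPi_\perp\bJ$ and ${\rm rank}(\bPi)\le d\le n$. By Proposition \ref{pro:cert},
\[
\|\bZ^\T\bPi_\perp\bD\|_\F^2=\langle\bZ\bZ^\T,\bPi_\perp\bM\bPi_\perp\rangle\le\xi\|\bPi_\perp\bD\|_\F^2\le\xi e_1^2\,.
\]
Thus $\|\bZ^\T\bD\|_\F\le(\|\bPi\bZ\|_2+\sqrt\xi)e_1$, and \eqref{eq:basic} implies
\begin{equation}\label{eq:e12}
e_1^2+e_2^2\le Cd\,(1+\xi+\zeta+\|\bPi\bZ\|_2^2)\,.
\end{equation}

It remains to relate $\hat\bT$ to $e_1$ and $e_2$. The constraints $\bzero\preceq\bV\preceq\kappa\bS$ give $\bS\bS^+\bV=\bV$ and $\|\bV^{1/2}\bS^+\bV^{1/2}\|_2\le\kappa$. Therefore
\[
\hat\bT=(\bT\bK+\bD)\bK^\T\bS^+\bV=\bT\bV+\bD\bK^\T\bS^+\bV\,,\qquad\|\bK^\T\bS^+\bV\|_2^2=\|\bV\bS^+\bV\|_2\le\kappa\,.
\]
It follows that $\|\hat\bT-\bT\|_\F\le e_2+\sqrt\kappa\,e_1$. Lemma \ref{lem:gauss}(i), applied in a basis of the range of $\bPi$, gives $\E\|\bPi\bZ\|_2^2\le Cn$. Taking expectations in \eqref{eq:e12} and using Proposition \ref{pro:cert} and Lemma \ref{lem:gauss}(ii) proves the theorem. \hfill$\Box$

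\subsection{Proof of Theorem \ref{thm:space}}\label{sec:pfspace}

Put $\nu=\sqrt{m\lambda}$. We use three elementary facts.
\begin{enumerate}[(a)]
\item Let ${\rm rank}(\bL)\le d$, and let $\bU$ contain the $d$ leading left singular vectors of $\bL+\bE$. Then $\|(\bI-\bU\bU^\T)\bL\|\le2\|\bE\|$ in both the spectral and the Frobenius norm. Indeed $\|(\bI-\bU\bU^\T)(\bL+\bE)\|\le\|\bE\|$ by the Eckart--Young theorem.
\item If $\bTheta$ is $d\times d$ and the $d$ columns of $\bL$ have length at least $b$, then $\sigma_d(\bTheta^\T\odot\bL)\ge b\,\sigma_d(\bTheta)$. Indeed the Gram matrix is $(\bTheta\bTheta^\T)\circ(\bL^\T\bL)\succeq\sigma_d^2(\bTheta)\,\bI_d\circ(\bL^\T\bL)$, by the Schur product theorem.
\item Let $\bL\in\R^{N\times d}$ have the same column space as $\bH$, and let the range of a projection $\tilde\bPi$ of rank $d$ contain the columns of $\tilde\bL$. Then
$\|\tilde\bPi-\bPi\|_\F^2=2\|(\bI-\tilde\bPi)\bPi\|_\F^2\le2\|\tilde\bL-\bL\|_\F^2/\sigma_d^2(\bL)$.
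\end{enumerate}

We have $\bG_j=\bH\bTheta_j+\bE_j$, where $\bTheta_j=\bF_j^+\bXi_j$ and $\bE_j=\bZ_j^+\bXi_j$. Given the observations at odd times, the $3d$ columns of $\bE_1,\bE_2,\bE_3$ are independent $\mathcal N(\bzero,\bSigma)$.

Let $\mathcal E$ be the event that $\bZ_1^-,\bZ_2^-,\bZ_3^-$ and the $q\times pd$ unfolding of $\bE_1$ all have spectral norm at most $\nu/(8\kappa^2)$. For each of these matrices, the quantity $\sqrt a+\sqrt b$ in Lemma \ref{lem:gauss}(i) is at most $2\sqrt{n+pq}\le\nu/(16\kappa^2)$. Hence
\begin{equation}\label{eq:bad}
\P(\mathcal E^{\rm c})\le4\exp\{-\nu^2/(512\kappa^4)\}\le C_\kappa\nu^{-2}\,.
\end{equation}
The loss is at most $2d$, so $\mathcal E^{\rm c}$ contributes at most $C_\kappa d/\nu^2$ to the risk. The event $\mathcal E$ does not involve $\bE_2$ or $\bE_3$. We work on $\mathcal E$ from now on.

\underline{\it Step 1.} Apply (a) to the transpose of $\bY_j^-=\bH\bF_j^-+\bZ_j^-$. With Condition \ref{cd:KR}, this gives $\|\bF_j^-(\bI_m-\bXi_j\bXi_j^\T)\|_2\le2\sqrt\kappa\,\|\bZ_j^-\|_2$. Therefore
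\[
\|\bF_j^+(\bF_j^-)^\T-\bTheta_j(\bF_j^-\bXi_j)^\T\|_2\le2\kappa\nu\|\bZ_j^-\|_2\le\nu^2/(2\kappa)\,.
\]
Condition \ref{cd:dyn} now yields
\begin{equation}\label{eq:theta}
\frac{\nu}{2\kappa^{3/2}}\le\sigma_d(\bTheta_j)\le\sigma_1(\bTheta_j)\le\sqrt\kappa\,\nu\,.
\end{equation}
In particular, $\bTheta_j$ satisfies Condition \ref{cd:factor} with $4\kappa^4$ in place of $\kappa$.

\underline{\it Step 2.} The $q\times pd$ unfolding of $\bH\bTheta_1$ is $\bB(\bTheta_1^\T\odot\bA)^\T$. By (a), (b) and \eqref{eq:theta}, $\|(\bI_q-\hat\bQ\hat\bQ^\T)\bB\|_2\le1/2$. Thus $|\hat\bQ^\T\bb_\ell|_2\ge1/2$ for all $\ell$.

\underline{\it Steps 3 and 4.} The signal parts of the two inputs are
\[
\bT_2=\{(\hat\bQ^\T\bB)\odot\bA\}\bTheta_2\,,\qquad\bT_3=\{\bB\odot(\hat\bP^\T\bA)\}\bTheta_3\,.
\]
Given the odd-time observations and the earlier blocks, the noise in each input satisfies Condition \ref{cd:noise}. Apply Theorem \ref{thm:upper} with dimensions $(p,d,d)$ and $(d,q,d)$. For $j=2,3$ it gives
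\begin{equation}\label{eq:T23}
\E\big(\|\hat\bT_j-\bT_j\|_\F^2\,1_{\mathcal E}\big)\le C_\kappa(dq+d^2\sqrt q)\log q\,.
\end{equation}
The $p\times d^2$ unfolding of $\bT_2$ is $\bA\{\bTheta_2^\T\odot(\hat\bQ^\T\bB)\}^\T$. By (a), (b) and Step 2,
\[
\|(\bI_p-\hat\bP\hat\bP^\T)\bA\|_\F\le4\|\hat\bT_2-\bT_2\|_\F/\sigma_d(\bTheta_2)\,.
\]
Since the $\bb_\ell$ are unit vectors, \eqref{eq:theta} gives
\begin{align*}
\|(\bI_q\otimes\hat\bP)\hat\bT_3-\bH\bTheta_3\|_\F&\le\|\hat\bT_3-\bT_3\|_\F+\|(\bI_p-\hat\bP\hat\bP^\T)\bA\|_\F\|\bTheta_3\|_2\\
&\le\|\hat\bT_3-\bT_3\|_\F+8\kappa^2\|\hat\bT_2-\bT_2\|_\F\,.
\end{align*}
Finally $\sigma_d(\bH\bTheta_3)\ge\nu/(2\kappa^2)$, so the theorem follows from (c) and \eqref{eq:T23}. \hfill$\Box$

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:gap}}

Both computational bounds come from one lemma, proved in Section \ref{sec:aux}. Fix $g\ge3$ and a nonempty set $I\subset[g]$. Take integers $n_1,\ldots,n_g$ and $r$, with $r\le\lceil n_i/2\rceil$ for $i\in I$, and put $D=n_1\cdots n_g$. Independently for each $i\in[g]$, draw unit vectors $\bu_{i,1},\ldots,\bu_{i,r}\in\R^{n_i}$. They form a uniformly random orthonormal frame if $i\in I$, and are independent and uniform otherwise. For $\tau>0$ let
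\[
\bDelta_\ell=\tau\,\bu_{1,\ell}\otimes\cdots\otimes\bu_{g,\ell}\,,\qquad\bDelta=\bDelta_1+\cdots+\bDelta_r\,.
\]
The $\bDelta_\ell$ are exchangeable and mutually orthogonal. Below, $\mathcal Z$ and $\mathcal Z'$ denote independent arrays of independent $\mathcal N(0,1)$ entries.

\begin{lemma}\label{lem:spikes}
Assume Conjecture HPC, and fix $\epsilon_0\in(0,1/4)$. No polynomial-time algorithm has the following property for infinitely many $(n_1,\ldots,n_g,r)$ with $r\le D^{1/2-2\epsilon_0}$: for every $\tau$ with $D^{1/2-\epsilon_0}\le\tau^2\le D^{1/2}$, given $r$, $\tau$ and $\bDelta+\mathcal Z$, it returns $\hat\bDelta$ with
\[
\E\|\hat\bDelta-\bDelta\|_\F^2\le r\tau^2/8\,.
\]
This remains true if, for each tuple, the algorithm receives a bounded number of auxiliary integers of size $D^{O(1)}$.
\end{lemma}

In both applications we may assume $\epsilon<1/4$, and we take $\epsilon_0=\epsilon/4$. All lower bounds use $\bSigma=\bI_N$.

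\subsection{Proof of Theorem \ref{thm:lower}}

(i) Let $\tilde\bT$ minimize $\|\bY-\tilde\bT\|_\F^2$, to within $1$, over the arrays of CP rank at most $d$. Then
\[
\|\tilde\bT-\bT\|_\F^2\le2\langle\bZ,\tilde\bT-\bT\rangle+1\le2\chi_{2d}\|\tilde\bT-\bT\|_\F+1\,,
\]
and Proposition \ref{pro:width} gives the upper bound.

For the lower bound, recall that estimating a standard Gaussian mean in $[-1,1]^k$ has minimax risk at least $ck$. Fix $\bF$ with orthonormal rows and $\bA$ with unit columns. Then $\bB\mapsto\bT$ is a linear isometry, so the risk is at least $cdq$. By symmetry it is at least $cdp$. Next fix $\bH$ with orthonormal columns, which is possible as $d\le pq$. Let $\bF$ range over a translate of $[-1,1]^{d\times n}$ whose centre is a large multiple of a matrix with orthonormal rows. Condition \ref{cd:factor} holds throughout this set, so the risk is at least $cdn$.

(ii) Suppose that $\mathcal R_1(\tilde\bT)<dD^{1/2-\epsilon}$ for infinitely many tuples, where $D=pqn$. Take $(n_1,n_2,n_3)=(p,q,n)$, $I=\{3\}$ and $r=\lceil dD^{-2\epsilon_0}/2\rceil$. Since $d\le\min(n,pq)\le D^{1/2}$, we have $r\le\min(d,\lceil n/2\rceil,D^{1/2-2\epsilon_0})$.

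Every realization of $\bDelta$ is an admissible $\bT$. To see this, extend $\bu_{3,1},\ldots,\bu_{3,r}$ to $d$ orthonormal rows of $\bF$, and give zero loadings to the added factors. For all $\tau$ in the range of Lemma \ref{lem:spikes} and large $D$,
\[
r\tau^2/8\ge dD^{1/2-3\epsilon_0}/16\ge dD^{1/2-\epsilon}\,.
\]
So $\tilde\bT$ contradicts the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:gap}}

Let $\bF_0$ be the factor matrix whose six submatrices $\bF_j^\pm$ all equal $\sqrt{m\lambda}\,(\bI_d,\bzero)$. Put $\eta=(n\lambda)^{-1/2}$. Then $\bU=\eta\bF_0$ has orthonormal rows. Condition \ref{cd:dyn} holds for $\bL\bF_0$ whenever the singular values of $\bL\in\R^{d\times d}$ lie in $[1,\sqrt2]$.

All models below have $\bA^\T\bA=\bI_d$. Hence $\bH^\T\bH=\bI_d$ and $\bPi=\bH\bH^\T$ for every $\bB$ with unit columns. The matrices of rank $d$ are dense among such $\bB$, and the risk of any estimator is lower semicontinuous in $\bB$ by Fatou's lemma. Imposing ${\rm rank}(\bB)=d$ therefore does not decrease the supremum. This accounts for the last assertion of the theorem.

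(i) Apply the least squares estimator of the preceding proof to the $p\times q\times d$ array $\bG_1$, and project onto a $d$-dimensional space containing its columns. By \eqref{eq:bad}, \eqref{eq:theta} and fact (c), the risk is at most $C_\kappa dq/(n\lambda)$.

For the lower bound take $\bF=\bF_0$, $\ba_\ell=\be_\ell$ and
\[
\bb_\ell=(b_0,\eta s_{\ell,2},\ldots,\eta s_{\ell,q})^\T\,,\qquad s_{\ell,j}\in\{\pm1\}\,,\qquad b_0=\{1-(q-1)\eta^2\}^{1/2}\ge1/2\,.
\]
Changing one sign moves $\bT$ by $2$ in Frobenius norm. The entry of $\bPi$ in row $(\ell,j)$ and column $(\ell,1)$ is $b_0\eta s_{\ell,j}$. Assouad's lemma gives the lower bound $cd(q-1)\eta^2$.

(ii) For $d=1$ the claim follows from (i), so let $d\ge2$. Suppose that $\mathcal R_2(\tilde\bPi)<\eta^2d^2q^{1/2-\epsilon}$ for infinitely many tuples with $n\lambda\le q^\alpha$. Then $q\to\infty$ along them. Put $h=\lfloor d/2\rfloor$, and take
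\[
(n_1,n_2,n_3)=(h,h,q-1)\,,\qquad I=\{1,2\}\,,\qquad r=\lceil h/2\rceil\,.
\]
Here $D=h^2(q-1)\le q^3$, so $r\le D^{1/2-2\epsilon_0}$ for large $q$. We use $\tilde\bPi$ to estimate $\bDelta$, with $(p,d,n,\lambda)$ as auxiliary integers.

\underline{\it Step 1: symmetrization.} Embed the first two modes in orthogonal coordinate subspaces of $\R^d$. Let $\mathcal J_0$ be the linear isometry determined by
\[
\bu\otimes\bv\otimes\bw\ \mapsto\ 2^{-1/2}(\bu\otimes\bv+\bv\otimes\bu)\otimes\bw\in\R^{d\times d\times(q-1)}\,.
\]
For $\ell\in[r]$ put
\[
\ba_{2\ell-1}=\frac{\bu_{1,\ell}+\bu_{2,\ell}}{\sqrt2}\,,\qquad\ba_{2\ell}=\frac{\bu_{1,\ell}-\bu_{2,\ell}}{\sqrt2}\,,\qquad\bbeta_{2\ell-1}=-\bbeta_{2\ell}=\frac{\tau\bu_{3,\ell}}{\sqrt2}\,.
\]
Complete the $\ba_\ell$ to an orthonormal basis of $\R^d$, and set $\bbeta_\ell=\bzero$ for $\ell>2r$. Then $\mathcal J_0\bDelta=\sum_{\ell\le d}\ba_\ell\otimes\ba_\ell\otimes\bbeta_\ell$. We identify this array with the $d(q-1)\times d$ matrix $\bar\bDelta=\sum_\ell(\bbeta_\ell\otimes\ba_\ell)\ba_\ell^\T$. From the input we can compute
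\[
\bG=\mathcal J_0(\bDelta+\mathcal Z)+({\rm id}-\mathcal J_0\mathcal J_0^\T)\mathcal Z'\,,
\]
which equals $\bar\bDelta$ plus standard Gaussian noise.

\underline{\it Step 2: a time series.} Build $\bY\in\R^{N\times n}$ as follows, using fresh standard Gaussian noise in each part.
\begin{itemize}
\item The rows $(i,1)$ with $i\le d$ are $\bF_0$ plus noise.
\item The rows $(i,j)$ with $i\le d$ and $j\ge2$ are $\bG\bU+\bZ'(\bI_n-\bU^\T\bU)$, where $\bZ'$ is noise.
\item All other rows are noise.
\end{itemize}
Since $\bU$ has orthonormal rows, the second part is $\eta\bar\bDelta\bF_0$ plus standard Gaussian noise. Pad the $\ba_\ell$ with zeros. Given $\bDelta$, the data follow \eqref{eq:model} with $\bSigma=\bI_N$ and
\[
\bb_\ell=c_\ell^{-1}(1,\eta\bbeta_\ell^\T)^\T\,,\qquad c_\ell=(1+\eta^2|\bbeta_\ell|_2^2)^{1/2}\,,
\]
where the $\ell$-th row of $\bF$ is $c_\ell\ba_\ell^\T\bF_0$. Because $\tau^2\le D^{1/2}\le pq\le n\lambda$, we have $1\le c_\ell^2\le2$. Thus Conditions \ref{cd:noise}, \ref{cd:KR} and \ref{cd:dyn} hold.

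\underline{\it Step 3: reading off $\bDelta$.} Consider the block of $\bPi=\bH\bH^\T$ whose rows belong to the second part above and whose columns belong to the first. It equals $\eta\bar\bDelta/c_1^2$, where $c_1^2=1+\eta^2\tau^2/2$ is known. Let $\tilde\bPi_{21}$ be the same block of $\tilde\bPi$, and put $\hat\bDelta=c_1^2\eta^{-1}\mathcal J_0^\T\tilde\bPi_{21}$. Then
\[
\E\|\hat\bDelta-\bDelta\|_\F^2\le4\eta^{-2}\mathcal R_2(\tilde\bPi)\le4d^2q^{1/2-4\epsilon_0}\,.
\]
On the other hand, $r\tau^2\ge rD^{1/2-\epsilon_0}\ge cd^2q^{1/2-3\epsilon_0}$. For large $q$ this contradicts Lemma \ref{lem:spikes}. \hfill$\Box$

\section{Proof of Proposition \ref{pro:ident}}

We take a pilot estimator of the type used by \cite{chang2024} and improve it by one linearized least squares step. The pilot relies on the stability of simultaneous diagonalization \citep[Theorem 2.3]{bhaskara2014}, in the following form. Suppose that the three $d\times d$ factor matrices of an array have singular values bounded above and away from zero. From a perturbation of this array of size $\delta\le d^{-O(1)}$, a randomized polynomial-time algorithm recovers every rank-one term to within $d^{O(1)}\delta$, with probability at least $0.99$.

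Use the notation of Section \ref{sec:pfspace}. Write $O^*(x)$ for a quantity bounded by $q^{a}x$, where $a$ depends only on $\kappa$ and $\alpha_0$. If $\alpha_1$ is large, then with probability at least $0.98$ the event $\mathcal E$ holds and $\|\bE_1\|_\F=O^*(1)$. An orthonormal basis $\hat\bW$ of the columns of $\bG_1$ is then within $O^*(1/\nu)$ of an orthonormal basis $\bW$ of the loading space.

Put $\btheta_\ell=\bW^\T(\bb_\ell\otimes\ba_\ell)$. The matrices $\btheta_\ell\btheta_\ell^\T$ have Gram matrix $(\bH^\T\bH)\circ(\bH^\T\bH)$, whose eigenvalues lie in $[\kappa^{-1},\kappa]$. Since $\omega>0$, they form a basis of the kernel of \eqref{eq:omega}. Replace $\bW$ by $\hat\bW$ in \eqref{eq:omega}, and take the right singular vectors for the $d$ smallest singular values. As $\omega\ge q^{-\alpha_0}$, they are within $O^*(1/\nu)$ of an orthonormal basis of that kernel. When stacked, such a basis is an array $\sum_\ell\btheta_\ell\otimes\btheta_\ell\otimes\bgamma_\ell$ whose factor matrices have singular values in $[\kappa^{-1/2},\kappa^{1/2}]$.

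The quoted result gives $\hat\btheta_\ell$ with error $O^*(1/\nu)$, up to order and signs. Let $\hat\ba_\ell,\hat\bb_\ell$ be the leading singular vectors of $\hat\bW\hat\btheta_\ell$, regarded as a $p\times q$ matrix. They also have error $O^*(1/\nu)$. Regress $\bG_1$ on $\hat\bB\odot\hat\bA$. The rows $\hat\bv_\ell^\T$ of the coefficient matrix estimate the rows $\bv_\ell^\T$ of $\bTheta_1$ with error $O^*(1)$, after the same adjustment of order and signs.

Let $\mathcal T$ be the linear space of the arrays
\[
\sum_{\ell=1}^d(\ba_\ell'\otimes\hat\bb_\ell\otimes\hat\bv_\ell+\hat\ba_\ell\otimes\bb_\ell'\otimes\hat\bv_\ell+\hat\ba_\ell\otimes\hat\bb_\ell\otimes\bv_\ell')
\]
with arbitrary $\ba'_\ell,\bb'_\ell,\bv'_\ell$, and let $\check\bT$ be the projection of $\bG_1$ onto $\mathcal T$. Expand each $\ba_\ell\otimes\bb_\ell\otimes\bv_\ell$ around its estimate. The terms with at most one error factor lie in $\mathcal T$, and the others have norm $O^*(1/\nu)$. For large $\alpha_1$, the distance from $\bH\bTheta_1$ to $\mathcal T$ is therefore at most $1$.

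All elements of $\mathcal T$ have CP rank at most $3d$. Hence $\|\check\bT-\bH\bTheta_1\|_\F\le1+\chi_{3d}$, where $\chi_{3d}$ is computed from $\bE_1$. By Proposition \ref{pro:width}, $\chi_{3d}^2\le Cdq$ with probability at least $0.99$. Let $\check\bPi$ project onto a $d$-dimensional space containing the columns of $\check\bT$. Fact (c) completes the proof. \hfill$\Box$

\section{Proofs of auxiliary lemmas}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:gauss}}

(i) Add an independent centred Gaussian matrix to $\bE$ so that the sum has independent standard entries. Jensen's inequality and Gordon's bound give $\E\|\bE\|_2\le\sqrt a+\sqrt b$. The tail bound follows from Gaussian concentration for $1$-Lipschitz functions.

(ii) For a unit vector $\bv\in\R^n$ we have $\bZ\bv\sim\mathcal N(\bzero,\bSigma)$. By Bernstein's inequality, $|\bZ\bv|_2^2$ differs from $\tr(\bSigma)$ by more than $C(\sqrt{Nu}+u)$ with probability at most $2e^{-u}$. The quantity $\zeta$ is at most twice the largest such difference over a $1/4$-net of the sphere, which can be chosen with at most $9^n$ points. Take a union bound and integrate. \hfill$\Box$

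\subsection{Proof of Lemma \ref{lem:spikes}}

Suppose that such an algorithm exists, and call the tuples on which it succeeds good. We construct a test that violates Conjecture HPC. Fix an integer $L>g/\epsilon_0$. For a good tuple put
\[
M=\lfloor D^{1/L}\rfloor\,,\qquad k_i=\lfloor\log_M\lceil n_i/2\rceil\rfloor\,,\qquad k=k_1+\cdots+k_g\,.
\]
Then $D/(2M)^g\le M^k\le D$, so $3\le k\le L$ for large $D$. Pass to an infinite set of good tuples that share the same $k$. The input of the test is a $k$-uniform hypergraph on $kM$ vertices, and we take $\delta=\epsilon_0/2$.

\underline{\it Step 1: Gaussian data.} This step follows \cite{ma2015} and \cite{brennan2018}. Split the vertices into $k$ classes of size $M$, and keep the $M^k$ indicators of the hyperedges that meet every class. Let $\mu=1/\log M$, and let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each $1$ by a draw from $\phi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling. The image of a fair bit differs from $\mathcal N(0,1)$ in total variation by at most $\int(\phi_\mu-2\phi_0)_+\le Ce^{-c\log^2M}$. The total error over all entries is $o(1)$, and we ignore it.

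Group the $k$ modes into $g$ groups of sizes $k_1,\ldots,k_g$, an empty group giving a mode of dimension one. Put $J=\lceil\log M\rceil$. Append $J$ independent noise arrays, and mix the $J+1$ arrays by an orthogonal matrix with constant first column. We obtain arrays
\[
\mathcal X_j=\mathcal S+\mathcal Z_j\in\R^{M^{k_1}\times\cdots\times M^{k_g}}\,,\qquad j=0,\ldots,J\,,
\]
with independent standard Gaussian $\mathcal Z_j$. Under the null, $\mathcal S=\bzero$. Under the alternative, $\mathcal S$ is an outer product of $g$ vectors, and its norm $\tau$ satisfies
\[
\tau^2=\frac{\mu^2s_1\cdots s_k}{J+1}\,,
\]
where $s_i$ is the number of clique vertices in class $i$. With probability tending to one, every $s_i$ is of order $M^{1/2-\delta}$. Then $\tau^2=M^{k(1/2-\delta)+o(1)}$, which lies in $[D^{1/2-\epsilon_0},D^{1/2}]$ by the choice of $L$. Condition on such a clique. For now, suppose that the tuple, the auxiliary integers and $\tau$ are known.

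\underline{\it Step 2: hiding one spike among $r$.} Do the following independently for each $j\in[J]$. Draw $\bu_{i,2},\ldots,\bu_{i,r}$ for all $i$ from their prescribed law, and form $\bDelta_2,\ldots,\bDelta_r$. Draw a uniformly random isometry $\bO_i$ from $\R^{M^{k_i}}$ into $\R^{n_i}$. If $i\in I$, draw it instead into the orthogonal complement of $\bu_{i,2},\ldots,\bu_{i,r}$; this is possible because $M^{k_i}+r-1\le2\lceil n_i/2\rceil-1\le n_i$. Put $\mathcal J=\bO_1\otimes\cdots\otimes\bO_g$, and run the algorithm on
\[
\mathcal J\mathcal X_j+({\rm id}-\mathcal J\mathcal J^\T)\mathcal Z'+\bDelta_2+\cdots+\bDelta_r\,.
\]
With $\bDelta_1=\mathcal J\mathcal S$, the family $(\bDelta_1,\ldots,\bDelta_r)$ has the prescribed law. The input is $\bDelta$ plus independent standard Gaussian noise. From the output $\hat\bDelta$ form $\mathcal V_j=\mathcal J^\T\hat\bDelta/\|\hat\bDelta\|_\F$, with $\mathcal V_j=\bzero$ if $\hat\bDelta=\bzero$. Note that $\|\mathcal V_j\|_\F\le1$.

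By Markov's inequality, $\|\hat\bDelta-\bDelta\|_\F^2\le r\tau^2/4$ with probability at least $1/2$. On this event $\|\hat\bDelta\|_\F\le3\sqrt r\,\tau/2$, and orthogonality of the $\bDelta_\ell$ gives
\[
\sum_{\ell=1}^r\langle\hat\bDelta-\bDelta,\bDelta_\ell\rangle^2\le r\tau^4/4\,.
\]
At least half of the indices $\ell$ then satisfy $\langle\hat\bDelta,\bDelta_\ell\rangle\ge(1-2^{-1/2})\tau^2\ge\tau^2/4$. The algorithm sees only a noisy version of the sum of the $\bDelta_\ell$, so they remain exchangeable jointly with $\hat\bDelta$. Consequently, with probability at least $1/4$,
\begin{equation}\label{eq:corr}
\langle\mathcal V_j,\mathcal S\rangle=\frac{\langle\hat\bDelta,\bDelta_1\rangle}{\|\hat\bDelta\|_\F}\ge\frac{\tau}{6\sqrt r}\ge\frac{D^{\epsilon_0/2}}{6}\,.
\end{equation}
The $J$ trials are independent given the clique. Hence \eqref{eq:corr} holds for some $j$ with probability tending to one.

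\underline{\it Step 3: the test.} Given $M$, there are only polynomially many possibilities for the tuple, the auxiliary integers and the product $s_1\cdots s_k$. Run Step 2 for all of them. Reject the null if $\langle\mathcal V,\mathcal X_0\rangle>\log M$ for at least one of the resulting arrays $\mathcal V$.

These arrays are independent of $\mathcal Z_0$ and have norm at most one. A union bound gives $\max_{\mathcal V}|\langle\mathcal V,\mathcal Z_0\rangle|\le\log M$ with probability tending to one. So the type I error tends to zero. By \eqref{eq:corr}, the type II error tends to zero along the values of $M$ that come from good tuples. The test runs in polynomial time, which contradicts Conjecture HPC. \hfill$\Box$

\end{document}
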